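\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conditionR}{Condition R}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\perp\!\!\!\perp}

\begin{document}

\title{Functional sufficient dimension reduction through continuous dependence measures: a characterization of elliptical predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing distance covariance, or another dependence measure, over projections of the predictor has been proposed as a way to reduce dimension with neither smoothing nor the linearity condition. We ask for which predictors any method of this kind can work. We fix a square integrable random function whose finite-dimensional projections have smooth positive densities with polynomially decaying derivatives. We allow every criterion that is weakly continuous in the joint law of the projection and the response, even one built from the true law of the predictor. If such criteria are Fisher consistent for all regressions with two indices and for all regressions with four, then the predictor is elliptical, so it satisfies the linearity condition at every subspace. Conversely, distance covariance is valid to first order for elliptical predictors. For a single number $K\ge2$ of indices, we determine exactly which predictors admit a first-order valid criterion; some of them are skewed. For one index there is no first-order obstruction. When the obstruction is present, the corresponding estimators are inconsistent for a smooth binary regression, however the truncation level grows. The proof studies conditional expectations along closed loops of subspaces.
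\end{abstract}

\section{Introduction}

Spectra, growth curves and many other records are naturally modelled as random functions. In the Tecator data, for instance, the fat content $Y$ of a meat sample is to be predicted from its absorbance curve $X$. A linear model may be too rigid for such a task, and a fully nonparametric model has too many degrees of freedom. Functional sufficient dimension reduction (FSDR) takes an intermediate course. It assumes that
\begin{equation}\label{model}
Y\ind X\mid\big(\langle\eta_1,X\rangle,\dots,\langle\eta_K,X\rangle\big)
\end{equation}
and estimates the smallest possible span of $\eta_1,\dots,\eta_K$, called the central subspace.

Inverse regression methods, from \cite{li91,ferre,lian} to the recent work \cite{chen,liu}, rely on the \emph{linearity condition}: the conditional mean of $X$ given the indices in \eqref{model} is affine. Because the central subspace is unknown, this condition is usually secured by requiring it at every subspace, which amounts to ellipticity of $X$ \cite{eaton}. Methods that dispense with it, such as \cite{xia,ylc,fbj,ma}, estimate a density or a regression function nonparametrically.

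Dependence maximization promises to avoid both costs. Sheng and Yin \cite{sy13,sy16} chose the projection that has the largest distance covariance \cite{srb} with the response. The same scheme has been used with the Hilbert--Schmidt independence criterion \cite{xue} and with ball covariance \cite{ball}. Yang and Xu \cite{yx} brought it to functional data, with the aim of removing the linearity and constant covariance conditions without estimating the link. The theory in \cite{sy13,sy16,yx}, however, assumes that the indices are independent of all projections uncorrelated with them. This \emph{independence condition} implies both of the conditions it replaces. The motivating question therefore remains: can some dependence measure, perhaps one not yet invented, handle predictors that are not elliptical?

We answer this question for predictors with smooth positive finite-dimensional densities that decay polynomially (Condition R below). We consider all criteria that are weakly continuous in the law of the projection and the response. Weak continuity is the property that lets a measure be estimated by inserting the empirical distribution, without smoothing. The predictor law is fixed, and the criterion may be designed for that law.
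\begin{enumerate}
\item If such criteria are Fisher consistent at all subspaces of dimensions $K$ and $K+2$, for some $K\ge2$, then $X$ is elliptical. The conclusion holds under a weaker requirement, first-order validity, and for that requirement ellipticity is also sufficient (Theorem \ref{main}).
\item For a single $K\ge2$, a first-order valid criterion exists exactly when the conditional covariances given any $K$ indices are proportional. We give a stochastic representation of these laws (Theorem \ref{one}). The symmetric ones are elliptical, and those with independent principal component scores are Gaussian.
\item Outside this class, every continuous dependence measure that characterizes independence gives an estimator that is inconsistent for some smooth binary regression (Theorem \ref{est}). This covers the distance covariance maximizer of \cite{yx}.
\end{enumerate}
The first result is an analogue of Eaton's theorem for a whole class of methods. The converse statements concern first-order validity. We obtain global Fisher consistency for Gaussian and Student predictors only.

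Conflicts between continuity and other axioms for dependence measures are known. M\'ori and Sz\'ekely \cite{mori} treat invariance under bijections, and B\"ucher and Dette \cite{bd} treat the detection of functional dependence. Kong \cite{kong} studies the restrictions that the data processing inequality places on polynomial functionals on finite alphabets. In our problem only linear projections of one given law are compared, so there is no large class of transformations to start from. We generate one by conditioning repeatedly along loops of subspaces. This device is borrowed from adiabatic transport and the geometric phase in quantum mechanics \cite{kato,av,simon}. We also use the classical observation that periodic orbits of a planar flow slow down near a stationary point, familiar from the theory of isochronous centres \cite{cs}.

Section \ref{meth} introduces the criteria and states the population results. Section \ref{estim} treats estimation. Section \ref{examples} gives examples that show the limits of the theorems, and Section \ref{concl} concludes. Proofs are collected in the Appendix.

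\section{Methodology}\label{meth}

\subsection{Dependence measures}

We use only binary responses $Y\in\{0,1\}$. This strengthens the negative results, since a method that works for all responses must work for these. Let $U\in\R^K$, let $\pi=\Ex Y$, and let $(U',Y')$ be an independent copy of $(U,Y)$. The squared distance covariance is then
\begin{equation}\label{dcov}
\mathcal V^2(U,Y)=-2\,\Ex\big\{|U-U'|\,(Y-\pi)(Y'-\pi)\big\}.
\end{equation}
It is an example of a functional $\mathcal M(U,Y)$ of the joint law that has the following two properties at every law for which $U$ has a density and a finite second moment.
\begin{enumerate}
\item[(D1)] $\mathcal M$ is continuous under weak convergence accompanied by convergence of $\Ex|U|^2$.
\item[(D2)] $\mathcal M\ge0$, with equality if and only if $U$ and $Y$ are independent.
\end{enumerate}
Other examples are $\alpha$-distance covariance for $0<\alpha<2$ and the Hilbert--Schmidt criterion with fixed Gaussian kernels. Every $V$-functional with a bounded, almost everywhere continuous kernel satisfies (D1). Mutual information does not.

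\subsection{Functional sufficient dimension reduction}

Let $X$ take values in $\mathcal H=L_2([0,1])$, with $\Ex\|X\|^2<\infty$, mean $\mu$ and covariance operator $\Sigma$. For a finite-dimensional subspace $E\subset\mathcal H$, let $X_E$ be the vector of inner products of $X$ with a basis of $E$. We call $E$ \emph{sufficient} if $Y\ind X\mid X_E$. The central subspace $S_{y|x}$ is the smallest finite-dimensional sufficient subspace. Subspaces are compared through their orthogonal projections, by $\Delta(E,F)=\|P_E-P_F\|$.

\begin{conditionR}
For every subspace $L$ of finite dimension $d$, the vector $X_L$ has a positive $C^\infty$ density $f$, and for every multi-index $\alpha$,
\[
|\partial^\alpha f(x)|\le C_{L,\alpha}(1+|x|)^{-d-3-|\alpha|}.
\]
\end{conditionR}

This condition involves no symmetry. It holds for a Gaussian process with injective covariance, and for the corresponding Student process with at least three degrees of freedom. It also holds for the sum of such a Gaussian process and any independent process that has all moments.

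A \emph{test regression at $E$} is a response with
\[
P(Y=1\mid X)=\tfrac12+h(X_E),\qquad h\in C_c^\infty,\quad h\not\equiv0,\quad |h|\le\tfrac12 .
\]
Under Condition R its central subspace is $E$. Indeed, if a sufficient $F$ did not contain $E$, positivity of the density of $X_{E+F}$ would make $h$ constant along some direction, which compact support forbids.

\subsection{Dependence maximization as an FSDR method}

In practice the search for directions is confined to a finite-dimensional space $L\subset\mathcal H$. Suppose that $\dim L>K$. A \emph{$K$-criterion on $L$} assigns a real number $M(E,Y)$ to each $K$-dimensional $E\subset L$ and each binary response, and depends on the response only through the joint law of $(X_E,Y)$. It may depend in any way on $E$, on $L$ and on the law of $X$. A dependence measure gives the criterion
\begin{equation}\label{induced}
M(E,Y)=\max\big\{\mathcal M(\langle\boldsymbol\beta,X\rangle,Y):\ \operatorname{span}\boldsymbol\beta=E,\ \langle\boldsymbol\beta,\boldsymbol\beta\rangle_\Sigma=I_K\big\},
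\end{equation}
where $\boldsymbol\beta=(\beta_1,\dots,\beta_K)$ and $\langle\boldsymbol\beta,\boldsymbol\beta\rangle_\Sigma=(\langle\beta_i,\Sigma\beta_j\rangle)_{i,j}$.

A criterion is \emph{Fisher consistent} if, for every $E$ and every test regression at $E$, the unique maximizer of $M(\cdot,Y)$ is $E$. It is \emph{first-order valid} if it has the following three properties.
\begin{enumerate}
\item[(C1)] \emph{Continuity.} If $(X_E,Y_n)\to(X_E,Y)$ in law, then $M(E,Y_n)\to M(E,Y)$.
\item[(C2)] \emph{Sensitivity.} If $Y$ is a test regression at $E$, and $Y_0$ has the law of $Y$ but is independent of $X$, then $M(E,Y)\ne M(E,Y_0)$.
\item[(C3)] \emph{No first-order bias.} There is a nondecreasing function $\omega$, with $\omega(t)=o(t)$ as $t\to0$, such that for all $Y$, all $F$ and all $E$ sufficient for $Y$,
\[
M(F,Y)\le M(E,Y)+\omega(\Delta(E,F)).
\]
\end{enumerate}
No differentiability of $M$ is assumed. Property (C3) does not even require the true subspace to be a local maximizer.

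\begin{proposition}\label{fisher}
Under Condition R, a Fisher consistent criterion that satisfies (C1) is first-order valid.
\end{proposition}

We can now state the main result. The phrase ``on every $L$'' refers to all finite-dimensional $L$ whose dimension exceeds the number of indices by at least two.

\begin{theorem}\label{main}
Under Condition R, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $K\ge2$, first-order valid $K$-criteria and $(K+2)$-criteria exist on every $L$.
\item[(b)] $X$ is elliptical: it has the law of $\mu+RG$, where $G$ is a centred Gaussian process and $R>0$ is an independent random variable.
\item[(c)] Distance covariance is first-order valid for every $K$ on every $L$.
\end{enumerate}
In particular, if continuous Fisher consistent criteria exist on every $L$ for two and for four indices, then $X$ is elliptical.
\end{theorem}

With only one value of $K$, a larger class appears. Call a random vector $V\in\R^d$ \emph{$K$-nested} if, after an invertible linear change of coordinates, there are a random variable $\rho>0$ and a smooth curve $c:(0,\infty)\to\R^d$ with $|c'|<1$ such that
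\begin{equation}\label{nested}
B^TV\overset{d}{=}B^Tc(\rho)+\rho\,\Theta\qquad\text{for all }B\in\R^{d\times K}\text{ with }B^TB=I_K .
\end{equation}
Here $\Theta$ is uniform on the unit sphere of $\R^K$ and independent of $\rho$. Thus each $K$-dimensional projection is a mixture of uniform laws on nested spheres, whose centres may drift. A constant curve gives an elliptical law.

\begin{theorem}\label{one}
Assume Condition R, $K\ge2$ and $K+2\le\dim L<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] A first-order valid $K$-criterion exists on $L$.
\item[(b)] For every $K$-dimensional $E\subset L$, there are a scalar function $v_E$ and a constant matrix $\Gamma_E$ such that $\Cov(X_L\mid X_E)=v_E(X_E)\,\Gamma_E$.
\item[(c)] $X_L$ is $K$-nested.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume Condition R. Suppose that, for one $K\ge2$, a first-order valid $K$-criterion exists on every $L$.
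\begin{enumerate}
\item[(i)] If $X-\mu$ and $\mu-X$ have the same law, then $X$ is elliptical.
\item[(ii)] If the independence condition holds at one $K$-dimensional subspace, then $X$ is Gaussian. This applies whenever the principal component scores are independent.
\end{enumerate}
\end{corollary}

The mechanism is as follows. Move $E$ around a closed loop in small steps, and at each step replace the regression function by its conditional expectation given the new indices. As the steps shrink, no information is lost, and a valid criterion keeps its value. When $K\ge2$, however, the regression function comes back rearranged. Small loops generate Hamiltonian flows, and the Hamiltonians are the density of $X_E$ multiplied by conditional variances. Unless all orbits of such a flow have the same period, it shears some regression function into oscillations so fine that a continuous criterion cannot distinguish them from independence. Equality of the periods forces (b).

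\section{Estimation}\label{estim}

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d.\ sample of completely observed curves and responses. Let $\widehat\Sigma$ be the sample covariance operator, and let $\widehat L_n$ be the span of its first $D_n$ eigenfunctions. Write $\mathcal M_n(\boldsymbol\beta)$ for the value of $\mathcal M$ at the empirical law of $(\langle\boldsymbol\beta,X_i\rangle,Y_i)$. Let $\widehat{\boldsymbol\eta}_n$ attain, up to $o(1)$, the supremum
\begin{equation}\label{estimator}
\sup\big\{\mathcal M_n(\boldsymbol\beta):\ \boldsymbol\beta\in\widehat L_n^K,\ \langle\boldsymbol\beta,\boldsymbol\beta\rangle_{\widehat\Sigma}=I_K\big\}.
\end{equation}
For $\mathcal M=\mathcal V^2$, this is the optimization problem of Yang and Xu \cite{yx}.

\begin{theorem}\label{est}
Assume Condition R, (D1), (D2) and $K\ge2$. Suppose that $X_L$ is not $K$-nested for some $L$ with $K+2\le\dim L<\infty$. Then there is a test regression with a $K$-dimensional central subspace such that, for every sequence $D_n\to\infty$,
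\[
\liminf_{n\to\infty}\Delta\big(\operatorname{span}\widehat{\boldsymbol\eta}_n,\,S_{y|x}\big)>0\qquad\text{almost surely}.
\]
Its central subspace can be chosen arbitrarily close to any $E\subset L$ at which Theorem \ref{one}(b) fails.
\end{theorem}

If $X$ is not elliptical, the hypothesis on $X_L$ holds for at least one of $K$ and $K+2$. It holds for every $K\ge2$ if $X$ is symmetric and not elliptical, or if $X$ has independent scores and is not Gaussian. The theorem does not assert that the independence condition holds at the offending subspace. It shows that a restriction on the predictor cannot be removed by changing the dependence measure.

\section{Examples}\label{examples}

The first example shows that the assumption $K\ge2$ is necessary. With one index, the distribution function of the index removes the first-order effect of any nonlinearity.

\begin{proposition}\label{single}
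Under Condition R, a first-order valid $1$-criterion exists on every $L$.
\end{proposition}

The second shows that one value of $K$ does not suffice in Theorem \ref{main}. It is a generalized hyperbolic law \cite{bn} with a particular index.

\begin{proposition}\label{gh}
Let $K\ge2$, let $G$ be a centred Gaussian process with injective covariance, and let $0\ne\gamma\in\mathcal H$. Let $\zeta$ be independent of $G$, with density proportional to $s^{(K-3)/2}e^{-(s+1/s)/2}$ on $(0,\infty)$. Then $X=\zeta\gamma+\sqrt\zeta\,G$ satisfies Condition R and is not elliptical, but it admits a first-order valid $K$-criterion on every $L$.
\end{proposition}

The third shows that global Fisher consistency is attainable, and not only for Gaussian predictors.

\begin{proposition}\label{student}
Let $X$ be Gaussian, or Student with $\nu\ge3$ degrees of freedom, with injective covariance. For every $K$, a Fisher consistent $K$-criterion satisfying (C1) exists on every $L$.
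\end{proposition}

Combining this with Proposition \ref{fisher} and Corollary \ref{cor} settles the case of independent scores. For such predictors, under Condition R and for any fixed $K\ge2$, continuous Fisher consistent criteria exist on every $L$ if and only if $X$ is Gaussian.

\section{Concluding remarks}\label{concl}

For predictors satisfying Condition R, maximization of a continuous dependence measure can be valid for all multi-index regressions only under ellipticity. This is the assumption under which inverse regression is unbiased. To go beyond it, a method must use a discontinuous functional, use more of the data than the projected predictor and the response, or restrict the regressions considered.

Our results concern exact consistency and do not measure the size of the bias. The bias may be small when linearity holds approximately, as in \cite{hall}. We have not shown that every elliptical predictor admits a continuous criterion that is globally Fisher consistent. Nor do we know whether any two distinct dimensions, both at least two, can replace $K$ and $K+2$ in Theorem \ref{main}.

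\section{Appendix}

When $L$ is fixed, we write $X$ for $X_L\in\R^d$ and identify $L$ with $\R^d$. Let $\Pi_E$ denote conditional expectation given $X_E$. The law of $(X_E,Y)$ is determined by $h=\Pi_EY-\frac12$, so we write $M_E(h)$ for $M(E,Y)$. Every $X_E$-measurable $h$ with $|h|\le\frac12$ arises from a response for which $E$ is sufficient. In this notation, (C1) says that $M_E$ is continuous under weak $L^2$ convergence, and (C3) reads
\begin{equation}\label{c3}
M_F(\Pi_Fh)\le M_E(h)+\omega(\Delta(E,F)).
\end{equation}

\medskip
\emph{Proof of Proposition \ref{fisher}.} The functions $h$ of test regressions are $L^2$-dense among all $X_E$-measurable $h$ with $|h|\le\frac12$. Hence (C1) gives \eqref{c3} with $\omega=0$.

For (C2), take a test regression at $E$. Choose $K$-dimensional subspaces $E_1\ne E,E_2,\dots,E_k$ with trivial intersection. Since $f>0$, only constants are measurable with respect to every $X_{E_j}$. By Halperin's theorem \cite{halperin}, the powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. Thus $(\Pi_E\Pi_{E_k}\cdots\Pi_{E_1})^nh\to\Ex h$. The first projection strictly lowers the criterion, and no later one raises it. By (C1), $M_E(\Ex h)<M_E(h)$. \hfill$\blacksquare$

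\subsection{Four lemmas}

Fix $E$ and put $q=d-K$. Choose linear coordinates $X=(Z,W)\in\R^K\times\R^q$ with $Z=X_E$. For $C\in\R^{K\times q}$, let $E(C)$ be the subspace with indices $U_C=Z+CW$. This is a smooth chart around $E=E(0)$.

Let $g$ be a polynomial in $w$ of degree at most three, with coefficients smooth in $(u,C)$, and set
\[
[g](u,C)=\int g\,f(u-Cw,w)\,dw .
\]
By Condition R, $[g]$ is smooth and may be differentiated under the integral sign. Define
\[
p=[1],\quad m=[w]/p,\quad \bar w=w-m,\quad H_{jk}=[\bar w_j\bar w_k],\quad J_{jkl}=[\bar w_j\bar w_k\bar w_l].
\]
Then $p$ is the density of $U_C$, while $m$ and $H/p$ are the conditional mean and covariance of $W$ given $U_C=u$. The matrix $H$ is positive definite. Since $H_{jj}\le[w_j^2]$, it tends to zero as $|u|\to\infty$, locally uniformly in $C$. Write
\[
\partial_i=\partial/\partial u_i,\qquad \partial_{ij}=\partial/\partial C_{ij},\qquad \mathsf D_{ij}=\partial_{ij}+m_j\partial_i .
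\]

\begin{lemma}\label{ident}
For $i\le K$ and $j,k,l\le q$,
\begin{align}
\partial_{ij}p&=-\partial_i(pm_j),\label{e1}\\
\mathsf D_{ij}m_k&=-p^{-1}\partial_iH_{jk},\label{e2}\\
\mathsf D_{ij}H_{kl}&=-\partial_iJ_{jkl}-H_{kl}\partial_im_j-H_{jl}\partial_im_k-H_{jk}\partial_im_l.\label{e3}
\end{align}
\end{lemma}

\emph{Proof.} The function $f(u-Cw,w)$ is annihilated by $\partial_{ij}+w_j\partial_i$. Therefore
\[
\mathsf D_{ij}[g]=[\mathsf D_{ij}g]+[\bar w_j\partial_ig]-\partial_i[\bar w_jg]-[g]\,\partial_im_j .
\]
Take $g=1$, $\bar w_k$ and $\bar w_k\bar w_l$ in turn, and use $[\bar w]=0$. \hfill$\blacksquare$

\medskip
For a piecewise linear path $C(t)$, $0\le t\le1$, \emph{transport} is the flow $\Phi_t$ of the equation $\dot u=\dot C\,m(u,C)$. By the continuity equation \eqref{e1}, it carries $p(u,C(0))\,du$ to $p(u,C(t))\,du$ wherever it is defined.

\begin{lemma}\label{transport}
Assume (C1) and (C3). Let $h\in C_c^\infty$ with $|h|\le\frac12$, and suppose that transport exists up to time one on the support of $h$. Put $h_t=h\circ\Phi_t^{-1}$, extended by zero. Then $M_{E(C(1))}(h_1)=M_{E(C(0))}(h)$.
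\end{lemma}

\emph{Proof.} It suffices to treat one linear piece. Put $F_t=h_t(U_{C(t)})$ and $\Pi_t=\Pi_{E(C(t))}$. Since $\partial_th_t=-\nabla h_t^T\dot Cm$, we have
\[
\dot F_t=\nabla h_t(U_{C(t)})^T\dot C\,\big\{W-m(U_{C(t)},C(t))\big\}.
\]
This is continuous in $t$ and bounded by a constant times $1+|W|$. So $t\mapsto F_t$ is $C^1$ in $L^2$, and $\Pi_t\dot F_t=0$. With $t_s=s/N$, it follows that, uniformly in $s$,
\[
\|\Pi_{t_s}F_{t_{s-1}}-F_{t_s}\|_2=\big\|\Pi_{t_s}\big(F_{t_{s-1}}-F_{t_s}+N^{-1}\dot F_{t_s}\big)\big\|_2=o(N^{-1}).
\]
Projections are contractions, so $\Pi_{t_N}\cdots\Pi_{t_1}F_0\to F_1$ in $L^2$. Apply \eqref{c3} at each of the $N$ steps. The total error is $N\omega(O(1/N))\to0$, and (C1) gives $M_{E(C(1))}(h_1)\le M_{E(C(0))}(h)$. Reversing the path gives the opposite inequality. \hfill$\blacksquare$

\medskip
Now let $K\ge2$. For a nonzero positive semidefinite $q\times q$ matrix $A$, define, at $C=0$,
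\[
H_A=\operatorname{tr}(AH)>0,\qquad \xi_A=p^{-1}\big(\partial_2H_A\,\partial_1-\partial_1H_A\,\partial_2\big).
\]
The flow $\Psi_t$ of $\xi_A$ preserves $p\,du$, the function $H_A$ and the coordinates $u_3,\dots,u_K$. It exists for all times, because the level sets of $H_A$ are compact.

\begin{lemma}\label{loop}
Assume (C1) and (C3). For $h\in C_c^\infty$ with $|h|\le\frac12$ and for $t>0$, we have $M_E(h\circ\Psi_{-t})=M_E(h)$.
\end{lemma}

\emph{Proof.} For $b\in\R^q$, put $\mathsf D_i^b=\sum_jb_j\mathsf D_{ij}$. By \eqref{e2}, at $C=0$,
\[
\mathsf D_1^b\mathsf D_2^b-\mathsf D_2^b\mathsf D_1^b=\xi_{bb^T}.
\]
Follow $\mathsf D_1^b,\mathsf D_2^b,-\mathsf D_1^b,-\mathsf D_2^b$, each for time $\sqrt\epsilon$. This is transport around a closed square based at $C=0$. By the commutator formula, it maps $u$ to $u+\epsilon\xi_{bb^T}(u)+O(\epsilon^{3/2})$, uniformly on compact sets.

Write $A$ as a sum of matrices $bb^T$ and concatenate the squares. The resulting loop has transport $u\mapsto u+\epsilon\xi_A(u)+O(\epsilon^{3/2})$. Let $\Phi^N$ be its $N$th iterate with $\epsilon=t/N$. By the usual error bound for Euler's scheme, $\Phi^N$ is defined on the support of $h$ for large $N$ and converges there uniformly to $\Psi_t$.

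Put $h_N=h\circ(\Phi^N)^{-1}$. Lemma \ref{transport} gives $M_E(h_N)=M_E(h)$. For continuous compactly supported $\phi$,
\[
\int h_N\phi\,p=\int h\,(\phi\circ\Phi^N)\,p\longrightarrow\int(h\circ\Psi_{-t})\,\phi\,p .
\]
As $|h_N|\le\frac12$, this is weak $L^2$ convergence, and (C1) completes the proof. \hfill$\blacksquare$

\medskip
Let $r$ be a smooth positive function on $\R^k$, $k\ge2$, that tends to zero at infinity. A \emph{leaf} is a connected component of a level set that contains no critical point. Leaves are compact hypersurfaces, and they exist by Sard's theorem. The normalized gradient flow fills a collar around each leaf with leaves, so their union is open.

\begin{lemma}\label{leaves}
Let $O$ be a connected component of the union of the leaves. Suppose that every neighbourhood of every boundary point of $O$ contains a leaf lying in $O$. Then $r$ has exactly one critical point, $O$ is its complement, and every level set below the maximum is a single leaf.
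\end{lemma}

\emph{Proof.} Each leaf has an inside, by the Jordan--Brouwer theorem. Call two leaves comparable if the inside of one contains the inside of the other. Leaves in one collar are comparable, and the relative position of two distinct leaves does not change when one of them moves within a thin collar. By connectedness, any two leaves in $O$ are comparable.

Leaves in disjoint balls are not comparable, so $O$ has at most one boundary point. The complement of a point is connected, so $O$ omits at most one point. That point must be the maximizer of $r$. Finally, two leaves at the same level would give one critical point inside the inner leaf and another between the two. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{one}}

\emph{Proof that (a) implies (b).} Fix $E$ and $A$, and let $\mathcal P$ be a plane on which $u_3,\dots,u_K$ are constant. The nonconstant periodic orbits of $\Psi_t$ in $\mathcal P$ are exactly the leaves of $H_A|_{\mathcal P}$.

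\emph{Step 1: the period is locally constant.} Near such an orbit, the map $I=(H_A,u_3,\dots,u_K)$ is a submersion. A neighbourhood of the orbit in $\R^K$ therefore has smooth coordinates $(I,\vartheta)$, with $\vartheta\in\R/\mathbb Z$, in which the flow is $\vartheta\mapsto\vartheta+t/T(I)$. Here $T$ is the period.

Suppose that $\nabla T\ne0$ on a ball. Take a nonzero smooth $\chi$ with compact support in that ball and $|\chi|\le\frac12$, and set $h=\chi(I)\cos2\pi\vartheta$. Then
\[
h\circ\Psi_{-t}=\chi(I)\cos2\pi\{\vartheta-t/T(I)\}.
\]
Using $1/T$ as a local coordinate, the Riemann--Lebesgue lemma shows that this tends weakly to zero as $t\to\infty$. In particular $\Ex h=0$. Lemma \ref{loop} and (C1) give $M_E(h)=M_E(0)$, which contradicts (C2).

\emph{Step 2: $H_A$ is uniformly distributed on $\mathcal P$.} Let $O$ be a component of the union of the leaves of $H_A|_{\mathcal P}$, and let $T$ be the common period on $O$. The map $\Psi_T$ fixes the closure of $O$. A boundary point of $O$ cannot lie on a leaf, so it is stationary. Orbits that start close to it stay close during $[0,T]$, and hence forever. Lemma \ref{leaves} therefore applies.

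The speed of the flow is $|\nabla_{\mathcal P}H_A|/p$. The coarea formula now gives
\[
\int_{\mathcal P\cap\{H_A>s\}}p=T\,\big(\max_{\mathcal P}H_A-s\big),\qquad 0<s<\max_{\mathcal P}H_A .
\]
Normalize $p|_{\mathcal P}$ to a probability measure, which does not depend on $A$. Under it, $H_A$ is uniform on $(0,\max_{\mathcal P}H_A)$. Hence $\|H_A\|_2=(2/\sqrt3)\|H_A\|_1$.

\emph{Step 3: proportionality.} Apply the last identity to $A$, $A'$ and $A+A'$. The $L^1$ norm is additive on positive functions, so
\[
\|H_A+H_{A'}\|_2=\|H_A\|_2+\|H_{A'}\|_2 .
\]
By the equality case of Minkowski's inequality, $H_A/H_{A'}$ is constant on $\mathcal P$. The basis of $E$ was arbitrary, so the ratio is constant on every affine plane, and hence on $\R^K$. Positive semidefinite matrices span the symmetric matrices, so $H$ is a scalar function times a constant matrix. This is (b).

For later use, note that this argument needs (C3) only for pairs of subspaces in an arbitrarily small neighbourhood of $E$.

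\medskip
\emph{Proof that (b) implies (c).} In any chart we have $H=r\,\Gamma(C)$, where $r=H_{11}$ and $\Gamma$ is smooth and positive definite.

\emph{Step 1: transport preserves the level sets of $r$.} The right side of \eqref{e3} is symmetric in $j,k,l$. Since $q\ge2$, for each $j$ we may take $k\ne j$ and obtain
\[
\mathsf D_{ik}H_{jj}=\mathsf D_{ij}H_{jk},\qquad \mathsf D_{ij}H_{kk}=\mathsf D_{ik}H_{jk}.
\]
These are two linear equations for $\mathsf D_{ij}\log r$ and $\mathsf D_{ik}\log r$. Their coefficients and right sides depend only on $C$, and their determinant is $\pm(\Gamma_{jj}\Gamma_{kk}-\Gamma_{jk}^2)\ne0$. Hence
\begin{equation}\label{parallel}
\mathsf D_{ij}r=\kappa_{ij}(C)\,r
\end{equation}
for smooth functions $\kappa_{ij}$. Thus transport multiplies $r$ by a factor that does not depend on the starting point. As $r$ vanishes at infinity, trajectories stay bounded, and transport is a diffeomorphism of $\R^K$.

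\emph{Step 2: the gradient of $r$.} Work on the open set of $(u,C)$ where $\nabla r\ne0$. Let $\mathcal R$ be the ring of functions that are locally smooth functions of $(r,C)$. By \eqref{parallel}, each $\mathsf D_{ij}$ maps $\mathcal R$ into itself.

Put $\ell_i=-\kappa_{i1}/3$. Equation \eqref{e3} with $j=k=l=1$ reads
\[
d_uJ_{111}=-3r\,d_u(m_1-\ell^Tu).
\]
Exterior differentiation gives $d_ur\wedge d_u(m_1-\ell^Tu)=0$. Therefore $m_1=\ell^Tu+\psi$ with $\psi\in\mathcal R$. Substitution in \eqref{e2} yields
\[
-p^{-1}\partial_ir=(\partial_{i1}\ell+\ell_i\ell)^Tu+\ell_i\psi+\mathsf D_{i1}\psi .
\]
For fixed $C$ we conclude that
\begin{equation}\label{affine}
V(u):=-\nabla r/p=\Lambda u+a,
\end{equation}
where $\Lambda$ is a constant matrix and the vector $a$ is constant on each leaf of $r$.

\emph{Step 3: the level sets are ellipsoids.} Fix a leaf and two coordinates $i,i'$. By Sard's theorem, some plane parallel to these two axes meets the leaf transversally in a nonempty union of simple closed curves. The field \eqref{affine} is normal to the leaf, so its circulation along such a curve is zero. Green's theorem gives $\Lambda_{ii'}=\Lambda_{i'i}$.

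The quadratic $\frac12u^T\Lambda u+a^Tu$ is therefore constant on the leaf, and its gradient does not vanish there. It has a local extremum inside the leaf, so $\Lambda$ is semidefinite. A nonzero vector in the kernel of $\Lambda$ would produce a line in the compact leaf. Hence $\Lambda$ is definite. The leaf through $u$ is thus an ellipsoid of shape $\Lambda$ with centre $u-\Lambda^{-1}V(u)$.

Let $O$ be a component of the union of the leaves, and let $u_n\in O$ converge to $u\in\partial O$. If $V(u)\ne0$, the leaves through $u_n$ converge to an ellipsoid on which $r$ is constant and $V\ne0$. This would be a leaf through $u$, which is impossible. So $V(u)=0$, and the leaves shrink to $u$. By Lemma \ref{leaves}, $r$ has one critical point and every other level set is a single ellipsoid. Since $r$ decreases outwards, $\Lambda$ is positive definite.

\emph{Step 4: the law of one projection.} Change coordinates so that $\Lambda=I$. The level set $\{r=s\}$ is then a sphere, whose centre $z$ and radius $t$ depend smoothly on $s$. Differentiating $r(z+t\theta)=s$ for a unit vector $\theta$ gives
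\[
-p\,t\,\big(dt/ds+\theta^Tdz/ds\big)=1 .
\]
As this holds for all $\theta$, we have $|dz/ds|<-dt/ds$. We may therefore use $t\in(0,\infty)$ as the parameter, and $|z'(t)|<1$. At $u=z(t)+t\theta$,
\begin{equation}\label{density}
p=\frac{-s'(t)}{t\,\{1+\theta^Tz'(t)\}},\qquad du=t^{K-1}\{1+\theta^Tz'(t)\}\,dt\,d\theta .
\end{equation}
So $p\,du=-s'(t)t^{K-2}dt\,d\theta$. The angle is uniform and independent of the radius.

\emph{Step 5: the projections fit together.} For $0<\tau<1$, let $\mathcal B_\tau(E)$ be the superlevel set of $r$ that has probability $\tau$. It does not depend on the chart, because $r$ is a constant multiple of $p\,v_E$. For $b\in E$, let $\sigma_\tau(b,E)$ be the maximum of $b^TX$ over $X_E\in\mathcal B_\tau(E)$.

We claim that $\sigma_\tau(b,E)$ does not depend on $E$. For $b\ne0$, choose a chart with $Z_1=b^TX$. The nearby subspaces that contain $b$ are the $E(C)$ for which the first row of $C$ is zero. Transport along the segment from $0$ to such a $C$ fixes $u_1$. It also maps $\mathcal B_\tau(E)$ onto $\mathcal B_\tau(E(C))$, by Step 1 and preservation of probability. The set of $K$-dimensional subspaces containing $b$ is connected, so the claim follows.

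We obtain a function $\sigma_\tau$ on $\R^d$ whose restriction to each plane is a linear form plus a Euclidean norm. Its odd part is therefore linear. Its even part is a norm that satisfies the parallelogram law, and so is Euclidean. For different $\tau$, these norms are proportional on each plane, and hence on $\R^d$. After a linear change of coordinates,
\[
\sigma_\tau(b)=b^Tx_\tau+t_\tau|b| .
\]
For $B$ with orthonormal columns, the corresponding superlevel set in the coordinates $B^TX$ is the ball with centre $B^Tx_\tau$ and radius $t_\tau$. Define $c(t_\tau)=x_\tau$, and let $\rho=t_\tau$ with $\tau$ uniform on $(0,1)$. Step 4 shows that $c$ is smooth, that $|B^Tc'|<1$ for every $B$, and that \eqref{nested} holds.

\medskip
\emph{Proof that (c) implies (a).} Since $|c'|<1$, the map $(t,\theta)\mapsto B^Tc(t)+t\theta$ is a diffeomorphism onto an open convex set with one point removed. That convex set is $\R^K$, because $U=B^TX$ has a positive density. Define
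\[
\Xi_B\big(B^Tc(t)+t\theta\big)=t\theta ,
\]
and realize $\rho$ as $|\Xi_B(U)|$. Then $\rho$ has a positive smooth density. Also $\Ex|c(\rho)|^2<\infty$, since $B^Tc(\rho)=\Ex(U\mid\rho)$ for every $B$.

Let $b$ be a unit vector with $B^Tb=0$. Rotate the first column of $B$ towards $b$ and differentiate \eqref{nested}. For $\phi\in C_c^\infty$, this gives $\Ex[\partial_1\phi(U)\,b^T\{X-c(\rho)\}]=0$. An integrable function on $\R^K$ that does not depend on $u_1$ is zero. Hence
\begin{equation}\label{mean}
\Ex(b^TX\mid U)=b^Tc(\rho)\qquad\text{whenever }B^Tb=0 .
\end{equation}

Choose $\phi_n\in C_c^\infty(\R^K\setminus\{0\})$ uniformly dense in that space. The map $B\mapsto F_n(B)=\phi_n(\Xi_B(B^TX))$ is $C^1$ into $L^2$, with derivative
\[
\dot F_n=\nabla(\phi_n\circ\Xi_B)(U)^T\dot B^T\{X-c(\rho)\}.
\]
Every tangent direction to the set of subspaces is represented by a $\dot B$ with $B^T\dot B=0$. For these directions, \eqref{mean} gives $\Ex(\dot F_n\mid U)=0$. Define
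\begin{equation}\label{construct}
M(E,Y)=\sum_n\epsilon_n\int\Cov\{F_n(B),Y\}^2\,dB ,
\end{equation}
where $dB$ is the uniform law on the orthonormal bases of $E$.

As $Y$ ranges over binary responses, the $n$th integral is bounded in $C^1$ as a function of $E$, with equicontinuous derivatives. Choose $\epsilon_n>0$ so that the weighted bounds are summable. The derivatives of $M(\cdot,Y)$ are then equicontinuous, and they vanish at every sufficient $E$. The mean value theorem gives (C3). Dominated convergence gives (C1). Finally, $M(E,Y)=0$ exactly when $X_E$ and $Y$ are independent, which gives (C2). \hfill$\blacksquare$

\subsection{Remaining proofs}

\emph{Proof of Theorem \ref{main}.} Assume (a), and let $d=\dim L\ge K+4$. By Theorem \ref{one}, $X_L$ is $(K+2)$-nested, with curve $c$ and radius $\rho$. It also has proportional conditional covariances given any $K$ indices. We show that $c$ is constant.

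Let $B$ have $K$ orthonormal columns, let $U=B^TX$, and let $b$ be a unit vector with $B^Tb=0$. Complete $(B,b)$ to $K+2$ orthonormal columns and use \eqref{nested}. The first $K$ coordinates of a uniform point on the unit sphere of $\R^{K+2}$ are uniform on the unit ball. So, given $\rho$, the vector $U$ is uniform on the ball with centre $B^Tc(\rho)$ and radius $\rho$. Given $(\rho,U)$, the variable $b^TX$ has mean $b^Tc(\rho)$ and variance $\frac12\{\rho^2-|U-B^Tc(\rho)|^2\}$.

The balls are nested. Therefore, given $U=B^Tc(t)+t\theta$ with $|\theta|=1$, the law of $\rho$ is
\[
\pi_t(ds)\propto s^{-K}\,1\{s>t\}\,P(\rho\in ds).
\]
Let $\bar c(t)$ and $Q(t)$ be the mean and covariance of $c$ under $\pi_t$, and put $\delta=\bar c-c$. The law of total variance gives
\begin{equation}\label{archimedes}
\Var\big(b^TX\mid U=B^Tc(t)+t\theta\big)=b^TQ(t)b+\alpha(t,B)+t\,\theta^TB^T\delta(t),
\end{equation}
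where $\alpha$ depends on neither $b$ nor $\theta$. Both sides are continuous, so this holds for all $t$ and $\theta$. If $\lambda(t)>0$ denotes the density of $\pi_t$ at its left endpoint, differentiation gives
\begin{equation}\label{hazard}
\bar c\,'=\lambda\delta,\qquad Q'=\lambda\,(Q-\delta\delta^T).
\end{equation}

Suppose that $\delta(t)\ne0$, and take $B$ with $B^T\delta(t)\ne0$. For two choices of $b$, the functions \eqref{archimedes} of $\theta$ are proportional and have the same nonzero linear part. They are therefore equal. Thus $b^TQ(t)b$ is constant over unit vectors orthogonal to $B$. By continuity this holds for every $B$, so $Q(t)$ is a multiple of the identity.

This conclusion holds throughout the open set $\{\delta\ne0\}$. By \eqref{hazard}, the rank-one matrix $\delta\delta^T$ is also a multiple of the identity there, which is impossible. Hence $\delta\equiv0$, and \eqref{hazard} shows that $c=\bar c$ is constant.

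So every $X_L$ is elliptical, and $\Ex e^{i\langle b,X-\mu\rangle}=\varphi(\langle b,\Sigma b\rangle)$ for a single function $\varphi$ and all $b\in\mathcal H$. Schoenberg's theorem \cite{schoenberg} states that if $\varphi(|\cdot|^2)$ is a characteristic function in every dimension, then $\varphi(s)=\Ex e^{-sR^2/2}$ for some $R\ge0$. Condition R excludes an atom of $R$ at zero. This proves (b).

Assume (b), and standardize $X_L$. Since $U\ne U'$ almost surely, the map $B\mapsto|B^T(X-X')|$ is $C^1$ into $L^1$, with derivative
\[
(U-U')^T\dot B^T(X-X')\big/|U-U'| .
\]
By \eqref{dcov}, the derivatives of distance covariance are equicontinuous as $Y$ ranges over binary responses. If $B^T\dot B=0$, sphericity gives $\Ex(\dot B^TX\mid U)=0$, so the derivative vanishes at sufficient subspaces. This proves (C3). Properties (C1) and (C2) follow from (D1) and (D2). Thus (c) holds, and (c) plainly implies (a). The last assertion follows from Proposition \ref{fisher}. \hfill$\blacksquare$

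\medskip
\emph{Proof of Corollary \ref{cor}.} Use the curve $c$ constructed in the proof of Theorem \ref{one}. In case (i), every $r$ is symmetric about the mean of the indices. Its level ellipsoids are therefore concentric, and $c$ is constant.

In case (ii), let $E$ be the given subspace, let $L\supset E$, and let $B$ be a basis of $E$ that is orthonormal in the coordinates of \eqref{nested}. The conditional covariance given $X_E$ is constant, so $p$ is proportional to $r$. By \eqref{density}, $B^Tc'=0$. The conditional mean given $X_E$ is affine, while by \eqref{mean} its components orthogonal to $B$ are constant on spheres. These components are therefore constant, and so is $c$. Thus $X$ is elliptical. Independence of two nondegenerate projections gives $\varphi(s+t)=\varphi(s)\varphi(t)$, so $X$ is Gaussian. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{est}.} The criterion \eqref{induced} satisfies (C1) and (C2), by (D1), (D2) and compactness of the set of $\Sigma$-orthonormal bases of a subspace. Take a subspace at which Theorem \ref{one}(b) fails. By the proof that (a) implies (b), each of its neighbourhoods contains $E$ and $F$ with $M_F(\Pi_Fh)>M_E(h)$ for some $h$. By (C1) and density, we may take $h$ to define a test regression at $E$.

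Almost surely, the empirical law of $(X,Y)$ converges weakly and with second moments, and $\|\widehat\Sigma-\Sigma\|\to0$. Work on this event. By (D1),
\begin{equation}\label{cc}
\mathcal M_n(\boldsymbol\beta_n)\to\mathcal M(\langle\boldsymbol\beta,X\rangle,Y)
\end{equation}
whenever $\boldsymbol\beta_n\to\boldsymbol\beta$ in $\mathcal H^K$ and $\boldsymbol\beta$ has linearly independent components.

Let $\widehat P_n$ be the projection onto $\widehat L_n$, and let $\widehat\lambda_j$ be the eigenvalues of $\widehat\Sigma$. Then
\[
\|(I-\widehat P_n)\Sigma\|\le\widehat\lambda_{D_n+1}+\|\widehat\Sigma-\Sigma\|\to0 .
\]
The operator $\Sigma$ is injective and so has dense range. Hence $\widehat P_n\to I$ strongly. Project a maximizing basis of $F$ onto $\widehat L_n$ and orthonormalize it with respect to $\widehat\Sigma$. By \eqref{estimator} and \eqref{cc},
\[
\liminf_n\mathcal M_n(\widehat{\boldsymbol\eta}_n)\ge M(F,Y)>M(E,Y).
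\]

Suppose that $\operatorname{span}\widehat{\boldsymbol\eta}_n\to E$ along a subsequence. Then $\widehat\Sigma$ is eventually uniformly positive definite on these spans, so $\widehat{\boldsymbol\eta}_n$ is bounded. A further subsequence converges to a $\Sigma$-orthonormal basis of $E$. By \eqref{cc}, the criterion values along it have a limit at most $M(E,Y)$. This is a contradiction. \hfill$\blacksquare$

\medskip
\emph{Proof of Proposition \ref{single}.} For a unit vector $b$, let $\Xi_b$ be the distribution function of $U=b^TX$, and let $p$ be its density. Take $\phi_n$ uniformly dense in $C_c^\infty(0,1)$, and put $F_n(b)=\phi_n(\Xi_b(U))$. Integrating \eqref{e1} in $u$ shows that $F_n$ is $C^1$ into $L^2$, with
\[
\dot F_n=\phi_n'(\Xi_b(U))\,p(U)\,\big\{\dot b^TX-\Ex(\dot b^TX\mid U)\big\}.
\]
This has conditional mean zero given $U$. The construction \eqref{construct}, averaged over $\pm b$, now applies without change. \hfill$\blacksquare$

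\medskip
\emph{Proof of Proposition \ref{gh}.} Both $\zeta$ and $1/\zeta$ have all moments. The densities of the $X_L$ are therefore positive Schwartz functions, and Condition R holds.

Given $E\subset L$, choose coordinates $(Z,W)$ with $Z=X_E$ in which $G_L$ is standard normal, and write $\gamma=(\gamma_1,\gamma_2)$. Given $Z=z$, the density of $\zeta$ is proportional to
\[
s^{-3/2}\exp\big[-\tfrac12\{(1+|\gamma_1|^2)s+(1+|z|^2)/s\}\big].
\]
This is an inverse Gaussian law with mean $v(z)=\{(1+|z|^2)/(1+|\gamma_1|^2)\}^{1/2}$ and variance $v(z)/(1+|\gamma_1|^2)$. Hence
\[
\Cov(W\mid Z)=v(Z)\Big(I+\frac{\gamma_2\gamma_2^T}{1+|\gamma_1|^2}\Big),
\]
and Theorem \ref{one} applies. For suitable $E$ and $L$ we have $\gamma_2\ne0$. Then $\Ex(W\mid Z)=\gamma_2v(Z)$ is not affine, so $X$ is not elliptical. \hfill$\blacksquare$

\medskip
\emph{Proof of Proposition \ref{student}.} Put $X_L$ in standard spherical form. Let $g$, $\mathbf G$ and $\chi^2_{\nu+K}$ be an independent standard normal vector, standard normal matrix and chi-squared variable. The conditional law of $X$ given $P_EX=P_Ex$ is the law of
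\[
P_Ex+(I-P_E)g\qquad\text{or}\qquad P_Ex+(I-P_E)(\sqrt\nu\,g+\mathbf GP_Ex)/\chi_{\nu+K},
\]
in the Gaussian and Student cases respectively. Both are random affine functions of $x$.

Consequently, every finite product $\Pi$ of the operators $\Pi_E$ has the form $\Pi\phi(x)=\Ex\phi(\mathbf Ax+\mathbf a)$. Here $(\mathbf A,\mathbf a)$ is independent of $X$, and $\mathbf AX+\mathbf a$ has the law of $X$. Comparing second moments gives $\Ex\operatorname{tr}(\mathbf A\mathbf A^T)\le d$. So $\Pi$ multiplies Lipschitz constants by at most $\sqrt d$, whatever the number of factors. By the Arzel\`a--Ascoli theorem, the set of all $\Pi\phi$ is relatively compact in $L^2$ for each bounded Lipschitz $\phi$.

Choose such functions $\phi_n$ dense in $L^2$, and $\epsilon_n>0$ with $\sum\epsilon_n\|\phi_n\|_2<\infty$. Allowing the empty product, define
\[
M_E(h)=\sum_n\epsilon_n\sup_\Pi\Ex(h\,\Pi\phi_n).
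\]
Compactness gives (C1). Replacing $h$ by $\Pi_Fh$ increases no supremum, since $\Pi_F\Pi$ is again a product. If every supremum is unchanged, then by density the same is true with $h$ in place of $\phi_n$. This gives $\|h\|_2^2\le\|\Pi_Fh\|_2\|h\|_2$, so $\Pi_Fh=h$. For a test regression at $E$, it follows that $F=E$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{li91} Li KC. Sliced inverse regression for dimension reduction. J Amer Statist Assoc. 1991;86:316--327.
\bibitem{ferre} Ferr\'e L, Yao AF. Functional sliced inverse regression analysis. Statistics. 2003;37:475--488.
\bibitem{lian} Lian H, Li G. Series expansion for functional sufficient dimension reduction. J Multivariate Anal. 2014;124:150--165.
\bibitem{chen} Chen R, Tian S, Huang D, Lin Q, Liu JS. On the optimality of functional sliced inverse regression. 2023. arXiv:2307.02777.
\bibitem{liu} Liu J, Zhang Y, Li J. Sufficient dimension reduction via inverse conditional mean or variance independence. 2026. arXiv:2605.07362.
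\bibitem{eaton} Eaton ML. A characterization of spherical distributions. J Multivariate Anal. 1986;20:272--276.
\bibitem{xia} Xia Y, Tong H, Li WK, Zhu LX. An adaptive estimation of dimension reduction space. J R Stat Soc Ser B. 2002;64:363--410.
\bibitem{ylc} Yin X, Li B, Cook RD. Successive direction extraction for estimating the central subspace in a multiple-index regression. J Multivariate Anal. 2008;99:1733--1757.
\bibitem{fbj} Fukumizu K, Bach FR, Jordan MI. Kernel dimension reduction in regression. Ann Statist. 2009;37:1871--1905.
\bibitem{ma} Ma Y, Zhu L. A semiparametric approach to dimension reduction. J Amer Statist Assoc. 2012;107:168--179.
\bibitem{sy13} Sheng W, Yin X. Direction estimation in single-index models via distance covariance. J Multivariate Anal. 2013;122:148--161.
\bibitem{sy16} Sheng W, Yin X. Sufficient dimension reduction via distance covariance. J Comput Graph Statist. 2016;25:91--104.
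\bibitem{srb} Sz\'ekely GJ, Rizzo ML, Bakirov NK. Measuring and testing dependence by correlation of distances. Ann Statist. 2007;35:2769--2794.
\bibitem{xue} Xue Y, Zhang N, Yin X, Zheng H. Sufficient dimension reduction using Hilbert--Schmidt independence criterion. Comput Statist Data Anal. 2017;115:67--78.
\bibitem{ball} Zhang J, Chen X. Robust sufficient dimension reduction via ball covariance. Comput Statist Data Anal. 2019;140:144--154.
\bibitem{yx} Yang X, Xu J. Functional sufficient dimension reduction through distance covariance. 2022. arXiv:2202.13579.
\bibitem{mori} M\'ori TF, Sz\'ekely GJ. Four simple axioms of dependence measures. Metrika. 2019;82:1--16.
\bibitem{bd} B\"ucher A, Dette H. On the lack of weak continuity of Chatterjee's correlation coefficient. 2024. arXiv:2410.11418.
\bibitem{kong} Kong Y. Limits of finite-sample dependence measures under data processing inequality. 2026. arXiv:2606.14225.
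\bibitem{kato} Kato T. On the adiabatic theorem of quantum mechanics. J Phys Soc Japan. 1950;5:435--439.
\bibitem{av} Aharonov Y, Vardi M. Meaning of an individual ``Feynman path''. Phys Rev D. 1980;21:2235--2240.
\bibitem{simon} Simon B. Holonomy, the quantum adiabatic theorem, and Berry's phase. Phys Rev Lett. 1983;51:2167--2170.
\bibitem{cs} Chavarriga J, Sabatini M. A survey of isochronous centers. Qual Theory Dyn Syst. 1999;1:1--70.
\bibitem{bn} Barndorff-Nielsen O. Hyperbolic distributions and distributions on hyperbolae. Scand J Statist. 1978;5:151--157.
\bibitem{hall} Hall P, Li KC. On almost linearity of low dimensional projections from high dimensional data. Ann Statist. 1993;21:867--889.
\bibitem{halperin} Halperin I. The product of projection operators. Acta Sci Math (Szeged). 1962;23:96--99.
\bibitem{schoenberg} Schoenberg IJ. Metric spaces and completely monotone functions. Ann of Math. 1938;39:811--841.
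\end{thebibliography}

\end{document}
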